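# Complete Dictionary Recovery over the Sphere: A Short Proof via Concavity in the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=A_0X_0$, where $A_0\in\mathbb R^{n\times n}$ is invertible and $X_0\in\mathbb R^{n\times p}$ is Bernoulli–Gaussian. Sun, Qu and Wright proved that a Riemannian trust-region method, followed by linear programming rounding and deflation, recovers both factors exactly in polynomial time, even when a constant fraction of the entries of $X_0$ are nonzero. Their proof spans two papers. We give a short, self-contained proof for the same algorithm, including the analysis of the landscape. The main observation is that the Gaussian average of the sparsity surrogate is concave in the variance. One concentration lemma and one deterministic argument then cover orthogonal dictionaries, general dictionaries, and all stages of deflation together. The hypotheses also become weaker. In particular, the sample size does not depend on the condition number of $A_0$.

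## I. Introduction

Dictionary learning is a standard example of a nonconvex problem that local methods solve globally. In the complete recovery problem one observes $Y=A_0X_0$, with $A_0$ square and invertible. The entries of $X_0$ are i.i.d. $\mathrm{BG}(\theta)$: each is the product of a $\mathrm{Ber}(\theta)$ variable and an independent standard Gaussian. The goal is to find $A_0$ and $X_0$ up to permutation and scaling.

Sun, Qu and Wright [1], [2] look for the rows of $X_0$ one at a time by solving

$$
\text{minimize}\quad f(q)\doteq\frac1p\sum_{k=1}^p h(\langle q,\widehat y_k\rangle)\quad\text{subject to}\quad\|q\|=1,\qquad h(z)\doteq\mu\log\cosh(z/\mu).
\tag{I.1}
$$

Here $\widehat y_k$ is the $k$-th column of

$$
\widehat Y\doteq Y\quad\text{(orthogonal }A_0),\qquad\text{or}\qquad \widehat Y\doteq\sqrt{p\theta}\,(YY^*)^{-1/2}Y\quad\text{(general }A_0).
\tag{I.2}
$$

They find a local minimizer by a trust-region method (TRM), round it by a linear program (LP), and deflate. Their main theorem says that this pipeline succeeds for every $\theta<1/3$, given polynomially many samples.

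The reason behind our proof is visible in the large-sample limit with $A_0=I$. Let $x$ be a column of $X_0$, with support indicators $\Omega_1,\dots,\Omega_n$. Given the support, $\langle a,x\rangle$ is Gaussian, so

$$
F(a)\doteq\mathbb E\,h(\langle a,x\rangle)=\mathbb E\,\varphi\Big(\sum_j\Omega_ja_j^2\Big),\qquad \varphi(s)\doteq\mathbb E\,h(\sqrt s\,Z),\quad Z\sim\mathcal N(0,1).
\tag{I.3}
$$

Now $\varphi'(s)=\frac12\mathbb E\,h''(\sqrt sZ)$, and $h''$ decreases away from the origin, so $\varphi$ is strictly concave. On the sphere, $F$ is therefore a strictly concave function of the point $(a_1^2,\dots,a_n^2)$ of the simplex. Such a function has local minima only at vertices, that is, at $a=\pm e_i$.

Section II gives a quantitative form of this fact and deduces convergence of the TRM. Section III proves the recovery theorem. The supporting results are proved in Sections V and VI. No lemma from [1] or [2] is used.

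### A. Prior Work and Connections

Seeking sparse vectors in the row space of $Y$ goes back to Spielman, Wang and Wright [3], and the LP rounding to [4]. We keep several ideas from [1], [2]:

- comparing $f$ with its expectation;
- differentiating toward the nearest target;
- obtaining local convexity from the samples in which the target atom is absent;
- dividing the TRM iterates into a descent phase and a Newton phase.

We dispense with the coordinate chart, the Gaussian tail expansions, the region-by-region concentration arguments, parallel transport, and the separate perturbation analyses for preconditioning and deflation.

The closest simplification we know is by Bai, Jiang and Sun [5]. They replace $h$ by the absolute value, use the corresponding case of (I.3), and test subgradients against the same direction as we do. Their theorem gives approximate recovery of orthogonal dictionaries from random starts, and its proof requires uniform convergence of random subdifferentials. Wang, Zarifis and Diakonikolas [6] rederive a local gradient condition from [5] using conditional Gaussianity. Other work treats randomly initialized gradient descent [7] and the $\ell^4$ objective [8]. These results concern different algorithms. We know of no other proof of the full theorem of [2].

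Convexity in the squared coordinates is the "hidden convexity" of Belkin, Rademacher and Voss [9], [10]. They use it for separable objectives $\sum_jg_j(a_j)$, a class that does not contain $F$. Conditioning on the variances to obtain concavity is familiar from the theory of Gaussian mixtures [11]. That whitening removes the mixing matrix up to a rotation is the equivariance principle of source separation [12]. Transferring a landscape by uniform convergence of gradients and Hessians is developed generally in [13]. For general complexity bounds on the Riemannian TRM, see [14], [15].

### B. Notation and Standing Assumptions

We write $(\cdot)^*$ for the transpose and $\|\cdot\|$ for the Euclidean or operator norm. The columns of $X_0$ are $x_1,\dots,x_p$. Expectations are over an independent copy $x$ of a column, and $D\doteq\operatorname{diag}(\Omega_1,\dots,\Omega_n)$ records its support. When an index $i$ is fixed, $\bar v$ denotes $v$ with its $i$-th entry set to zero.

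Throughout, we assume

$$
0<\theta\le\frac12,\qquad 0<\mu\le\frac\rho n,\qquad p\ge C_0\,\frac{n^3}{\mu^2\theta^2}\log\frac n{\mu\theta},
\tag{I.4}
$$

and we set

$$
\eta\doteq\frac{\rho\theta}{n},\qquad \delta\doteq\frac{2\eta\mu}{\theta}=\frac{2\rho\mu}{n},\qquad R\doteq4\sqrt{n\log(np)}.
$$

The letters $c,C$ and the symbol $O(\cdot)$ stand for absolute constants that do not depend on $\rho$ or $C_0$. We first fix $\rho>0$ sufficiently small, and then $C_0$ sufficiently large. Both are absolute constants.

## II. Finding One Local Minimizer by the Trust-Region Method

### A. Basic Facts about the Data and the Sphere

Put $F_p(a)\doteq\frac1p\sum_kh(\langle a,x_k\rangle)$. For the rounding step we also need the directional derivative of $a\mapsto|\langle a,x\rangle|$ at $e_i$:

$$
\psi_i(v,x)\doteq\begin{cases}\operatorname{sign}(x_i)\langle v,x\rangle,&x_i\ne0,\\ |\langle v,x\rangle|,&x_i=0.\end{cases}
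$$

In this formula $x_i$ is the $i$-th entry of $x$. The next lemma contains all the randomness in the proof.

**Lemma II.1 (Concentration).** *With probability at least $1-p^{-6}$, we have $\max_k\|x_k\|\le R$ and, for all $\|a\|\le2$, $\|v\|\le1$ and $i\in[n]$,*

$$
\|\nabla F_p(a)-\nabla F(a)\|\le\eta\mu,\qquad\|\nabla^2F_p(a)-\nabla^2F(a)\|\le\eta,
\tag{II.1}
$$

$$
\Big|\frac1p\sum_k\psi_i(v,x_k)-\mathbb E\,\psi_i(v,x)\Big|\le\eta\mu.
\tag{II.2}
$$

The proof is in Section V-A. **From now on we work on this event.**

Write $\widehat Y=BX_0$, where $B=A_0$ or $B=\sqrt{p\theta}(YY^*)^{-1/2}A_0$, according to (I.2). Let $\Sigma\doteq X_0X_0^*/(p\theta)$. Since $h''(0)=1/\mu$, the Hessian bound in (II.1) at $a=0$ says that $\|\Sigma-I\|\le\delta/2$. In particular, $YY^*$ is invertible.

In the first case of (I.2), $B^*B=I$. In the second, $B\Sigma B^*=\widehat Y\widehat Y^*/(p\theta)=I$, so $B^*B=\Sigma^{-1}$ regardless of $A_0$. In both cases, therefore,

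$$
\|B^*B-I\|=\|BB^*-I\|\le\delta,\qquad\|B\|\le2,\qquad\|B^*-B^{-1}\|\le2\delta.
\tag{II.3}
$$

We have $f(q)=F_p(a)$ with $a=B^*q$. As $0\le h(z)\le|z|$, Cauchy–Schwarz gives $0\le f(q)\le(\theta a^*\Sigma a)^{1/2}\le1$ for unit $q$.

To cover deflation at the same time, let $b_j\doteq Be_j$ and fix any nonempty $J\subseteq[n]$. Let $\mathbb S_J$ be the unit sphere of

$$
W_J\doteq\operatorname{span}\{b_j:j\in J\},
$$

and let $P_J$ be the orthogonal projector onto $W_J$. The tangent space at $q\in\mathbb S_J$ is $W_J\cap q^\perp$. The Riemannian gradient and Hessian of $f$ on this space are

$$
g(q)=(P_J-qq^*)\nabla f(q),\qquad H(q)d=(P_J-qq^*)\nabla^2f(q)d-\langle\nabla f(q),q\rangle d.
$$

The exponential map is $\exp_q(td)=q\cos t+d\sin t$ for unit tangent $d$. We allow $|J|=1$, in which case the tangent space is $\{0\}$ and $\exp_q(0)=q$.

### B. The Geometric Result

The following theorem locates every approximate second-order critical point near a target, where the Hessian is positive definite.

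**Theorem II.2 (Landscape).** *Let $q\in\mathbb S_J$ and $a=B^*q$.*

1. *If $\|g(q)\|\le\eta\mu$ and $H(q)\succeq-\eta I$, then $\|a-\sigma e_i\|\le\mu/7$ for some $i\in J$ and $\sigma\in\{\pm1\}$.*
2. *If $\|a-\sigma e_i\|\le\mu/4$ for some $i$ and $\sigma\in\{\pm1\}$, then $H(q)\succeq\frac{\theta}{4\mu}I\succeq\eta I$.*

The proof is in Section V-B.

### C. The Algorithm and Its Convergence

The TRM has a fixed radius $\Delta$. At the current point $q$, it takes an exact minimizer $\xi$ of the model

$$
M_q(\xi)\doteq\langle g(q),\xi\rangle+\tfrac12\langle H(q)\xi,\xi\rangle
$$

over tangent vectors with $\|\xi\|\le\Delta$, and moves to $\exp_q(\xi)$. We call $\xi$ a *Newton step* if $g(q)+H(q)\xi=0$.

**Lemma II.3 (Taylor estimates).** *Let $L\doteq CR^3/\mu^2$, for a suitable absolute $C\ge1$. For all $q\in\mathbb S_J$ and tangent $\xi$,*

$$
\|H(q)\|\le L\mu,\qquad|f(\exp_q\xi)-f(q)-M_q(\xi)|\le L\|\xi\|^3.
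$$

*If $\xi$ is a Newton step, then $\|g(\exp_q\xi)\|\le L\|\xi\|^2$.*

The proof is in Section V-C. We require $L\Delta\le\eta/4$, that is,

$$
0<\Delta\le\frac{c_0\,\theta\mu^2}{n^{5/2}\log^{3/2}(np)}
\tag{II.4}
$$

for an absolute constant $c_0$. This implies $\Delta\le\mu/40$.

**Theorem II.4 (TRM convergence).** *Assume (II.4), and start the TRM at any $q^{(0)}\in\mathbb S_J$. There are a local minimizer $q_\star$ of $f$ on $\mathbb S_J$ and an index $r_0\le4f(q^{(0)})/(\eta\Delta^2)$ such that*

$$
\|q^{(r_0+m)}-q_\star\|\le4\Delta\cdot2^{-2^m}\qquad\text{for all }m\ge0.
$$

*Moreover, $\|B^*q_\star-\sigma e_i\|\le\mu/7$ for some $i\in J$ and $\sigma\in\{\pm1\}$.*

*Proof.* Call a step *productive* if $M_q(\xi)\le-\eta\Delta^2/2$. By Lemma II.3, such a step lowers $f$ by at least $\eta\Delta^2/2-L\Delta^3\ge\eta\Delta^2/4$. Since $f\ge0$, the first unproductive step has index $r_0\le4f(q^{(0)})/(\eta\Delta^2)$. Let $q=q^{(r_0)}$, write $g=g(q)$ and $H=H(q)$, and let $\xi_m$ be the step taken from $q^{(r_0+m)}$.

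*The point $q$ is near a target.* Every unit tangent $d$ satisfies $M_q(\pm\Delta d)>-\eta\Delta^2/2$, or equivalently

$$
2|\langle g,d\rangle|<\Delta\big(\eta+\langle Hd,d\rangle\big).
$$

Hence $H\succeq-\eta I$ and $\|g\|\le\Delta(\eta+L\mu)/2\le\Delta L\mu\le\eta\mu$. Theorem II.2 gives $\|B^*q-\sigma e_i\|\le\mu/7$ for some $i\in J$ and sign $\sigma$, and then $H\succeq\eta I$.

*The step $\xi_0$ is a Newton step.* Shrinking $\xi_0$ cannot lower the model, so $\langle g+H\xi_0,\xi_0\rangle\le0$. Thus

$$
-\eta\Delta^2/2<M_q(\xi_0)\le-\tfrac12\langle H\xi_0,\xi_0\rangle\le-\eta\|\xi_0\|^2/2.
$$

So $\|\xi_0\|<\Delta$, the constraint is inactive, and $g+H\xi_0=0$.

*All later steps are Newton steps.* Suppose that $\xi_0,\dots,\xi_m$ are Newton steps, each at most half as long as its predecessor. Then $q'\doteq q^{(r_0+m+1)}$ is within $2\Delta$ of $q$, so

$$
\|B^*q'-\sigma e_i\|\le\mu/7+4\Delta\le\mu/4,
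$$

and $H(q')\succeq\eta I$. The unique unconstrained minimizer of $M_{q'}$ has length at most

$$
\frac{\|g(q')\|}{\eta}\le\frac{L\|\xi_m\|^2}{\eta}\le\frac{\|\xi_m\|^2}{2\Delta}\le\frac{\|\xi_m\|}2.
$$

It is feasible, so it equals $\xi_{m+1}$. This completes the induction.

The same inequalities give $\|\xi_m\|\le2\Delta\cdot2^{-2^m}$. The iterates converge to a point $q_\star$ with $\|q^{(r_0+m)}-q_\star\|\le2\|\xi_m\|$. By continuity, $g(q_\star)=0$ and $H(q_\star)\succeq\eta I$. So $q_\star$ is a local minimizer, and part 1 of Theorem II.2 applies to it. ∎

## III. The Full Pipeline and the Main Result

The pipeline of [2] produces unit vectors $q_1,\dots,q_n$. For $\ell=1,\dots,n$, it performs three steps.

1. **Deflate.** Let $W\doteq\{q_1,\dots,q_{\ell-1}\}^\perp$.
2. **Minimize.** Run the TRM for $f$ on the unit sphere of $W$, from any starting point, to obtain a unit vector $\widehat q$ within $\mu$ of a local minimizer.
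3. **Round.** Solve the following LP, and normalize its solution to obtain $q_\ell$:

$$
\text{minimize}_{\,q\in\mathbb R^n}\quad\|q^*\widehat Y\|_1\quad\text{subject to}\quad\langle\widehat q,q\rangle=1.
\tag{III.1}
$$

The output is $\widehat X\doteq[q_1,\dots,q_n]^*\widehat Y$ and $\widehat A\doteq Y\widehat X^*(\widehat X\widehat X^*)^{-1}$. In [2], Step 2 is written in an orthonormal basis of $W$, which is an isometric change of coordinates.

**Theorem III.1 (Main theorem).** *Let $A_0$ be invertible, let $X_0$ have i.i.d. $\mathrm{BG}(\theta)$ entries, and define $\widehat Y$ by (I.2). Assume (I.4) and (II.4). With probability at least $1-p^{-6}$, simultaneously for all choices of starting points, the pipeline returns*

$$
\widehat X=\Pi\Lambda X_0,\qquad\widehat A=A_0(\Pi\Lambda)^{-1},
$$

*where $\Pi$ is a permutation matrix and $\Lambda$ is diagonal and invertible. If $A_0$ is orthogonal and $\widehat Y=Y$, the diagonal entries of $\Lambda$ are $\pm1$. In each stage, $\lceil4/(\eta\Delta^2)\rceil$ trust-region iterations and one LP suffice.*

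**Comparison with [2].** Theorems III.1 and III.3 of [2] assume $\theta<1/3$ and $\mu<c\min\{\theta/n,n^{-5/4}\}$, and use the radius

$$
\Delta_\star=\frac{c\,\theta^3\mu^2}{n^{7/2}\log^{7/2}(np)}.
$$

Their sample size is the one in (I.4) for orthogonal $A_0$. For general $A_0$, with condition number $\kappa$, it is

$$
p\ge\frac C{\theta^2}\max\Big\{\frac{n^4}{\mu^4},\frac{n^5}{\mu^2}\Big\}\,\kappa^8\log^4\frac{\kappa n}{\mu\theta}.
$$

With suitable absolute constants, these conditions imply (I.4) and (II.4).

As in [2], trust-region subproblems and LPs are treated as exactly solvable in polynomial time. For $\Delta=\Delta_\star$, or any larger radius allowed by (II.4), their number is polynomial in $n$, $1/\theta$, $1/\mu$ and $\log p$. Thus Theorem III.1 contains both main theorems of [2]. Theorem II.4 also gives the iteration bounds of [2, Theorems II.3 and II.4], including the $\log\log(1/\varepsilon)$ dependence on the accuracy $\varepsilon$.

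The only ingredient still needed is exactness of the rounding.

**Lemma III.2 (LP rounding).** *If $\widehat q$ is a unit vector with $\|B^*\widehat q-\sigma e_i\|\le1/5$ for some sign $\sigma$, then (III.1) has a unique solution, and it is a nonzero multiple of $(B^*)^{-1}e_i$.*

The proof is in Section VI.

*Proof of Theorem III.1.* Suppose that $q_1,\dots,q_{\ell-1}$ are multiples of $(B^*)^{-1}e_i$ for $\ell-1$ distinct indices $i$. Let $J$ be the set of remaining indices. The vectors $(B^*)^{-1}e_i$ form the basis dual to $b_1,\dots,b_n$, so $W$ is exactly $W_J$.

Since $f\le1$, Theorem II.4 shows that $\lceil4/(\eta\Delta^2)\rceil$ iterations bring the TRM within $2\Delta\le\mu$ of a local minimizer on $\mathbb S_J$. Part 1 of Theorem II.2 applies to every local minimizer. So for some $i\in J$ and sign $\sigma$,

$$
\|B^*\widehat q-\sigma e_i\|\le\mu/7+2\mu\le1/5.
$$

By Lemma III.2, $q_\ell$ is a multiple of $(B^*)^{-1}e_i$ for this new index, and the induction continues.

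Since $((B^*)^{-1}e_i)^*\widehat Y=e_i^*X_0$, we obtain $\widehat X=\Pi\Lambda X_0$. The formula for $\widehat A$ follows because $X_0X_0^*$ is invertible. If $B$ is orthogonal, the vectors $(B^*)^{-1}e_i$ have unit length, so the scale factors are signs. ∎

## IV. Discussion

Two choices keep the argument short. First, we locate only the approximate second-order critical points, since the TRM makes definite progress everywhere else. We therefore neither need nor reprove the finer three-region description of the landscape in [1]. Second, exact rounding leaves a subspace spanned by the remaining columns of $B$. The direction toward any remaining column is then feasible, and one landscape theorem serves every stage.

The sample size is not optimized. At $\mu=\rho/n$ it is of order $n^5\theta^{-2}\log(n/\theta)$. For approximate recovery of orthogonal dictionaries, the algorithm of [5] needs only order $n^4\theta^{-2}\log^3n$ samples.

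## V. Proofs of the Results in Section II

We use the formulas

$$
h'(z)=\tanh(z/\mu),\qquad h''(z)=\frac{1-\tanh^2(z/\mu)}\mu,\qquad h'''(z)=-\frac2\mu h'(z)h''(z).
$$

They give $|h^{(j)}|\le\mu^{1-j}$ for $j=1,2,3$, and $zh'''(z)\le0$.

### A. Proof of Lemma II.1

By the Gaussian tail bound, all entries of $X_0$ are at most $4\sqrt{\log(np)}$ in magnitude, except with probability $2(np)^{-7}$. This gives $\max_k\|x_k\|\le R$.

For (II.1) and (II.2), it suffices to show that the sample means of the $n+2$ functions

$$
h'(\langle a,x\rangle)\langle v,x\rangle,\qquad\mu h''(\langle a,x\rangle)\langle v,x\rangle^2,\qquad\psi_i(v,x)\quad(i\in[n])
$$

are within $\eta\mu$ of their expectations, uniformly over $\|a\|\le2$ and $\|v\|\le1$.

Each function is at most $1+\langle v,x\rangle^2$ in magnitude. Given $D$, the variable $\langle v,x\rangle$ is centered Gaussian with variance at most one, and $\mathbb E\,e^{(1+Z^2)/4}=\sqrt2\,e^{1/4}<2$. So for fixed $(a,v)$, Lemma A.1 bounds the probability of a deviation above $\eta\mu/2$ by $2e^{-cp\eta^2\mu^2}$.

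Each function is also $O((1+\|x\|^3)/\mu)$-Lipschitz in $(a,v)$, and $\mathbb E\|x\|^3=O(n^{3/2})$. When $\max_k\|x_k\|\le R$, the deviation is therefore $O(R^3/\mu)$-Lipschitz. It is then enough to bound it by $\eta\mu/2$ on a fixed net of mesh $c\eta\mu^2/R^3$.

Since $p\ge\max\{n,1/\mu,1/\eta\}$, Lemma A.2 gives such a net with $p^{O(n)}$ points. Put $N\doteq n/(\mu\theta)$. The union bound over the net and the $n+2$ functions is at most $p^{-7}$ provided that

$$
p/\log p\ge Cn/(\eta\mu)^2=C\rho^{-2}nN^2.
$$

Assumption (I.4) reads $p\ge C_0nN^2\log N$. As $n\le N$ and $p/\log p$ is increasing, it implies $p/\log p\ge C_0nN^2/(4+\log C_0)$. This suffices for large $C_0$. The total failure probability is at most $3p^{-7}\le p^{-6}$. ∎

### B. Proof of Theorem II.2

We first quantify the concavity of $\varphi$.

**Lemma V.1.** *The function $\varphi$ is $C^2$ and concave on $[0,\infty)$, and $-\varphi''(s)\ge cs^{-3/2}$ whenever $\sqrt s\ge\mu/8$.*

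*Proof.* Gaussian integration by parts gives $\varphi'(s)=\frac12\mathbb E\,h''(\sqrt sZ)$ and $\varphi''(s)=\frac14\mathbb E\,h^{(4)}(\sqrt sZ)$. Both are continuous up to $s=0$. For $s>0$, differentiating the first formula directly gives

$$
-\varphi''(s)=\frac1{4\sqrt{2\pi}\,s^{3/2}}\int_{\mathbb R}\big(-zh'''(z)\big)\,e^{-z^2/(2s)}\,dz.
$$

The integrand is nonnegative. If $\sqrt s\ge\mu/8$, the exponential is at least $e^{-1/2}$ on $|z|\le\mu/8$. By scaling, the integral of $-zh'''(z)$ over that interval is a positive constant independent of $\mu$. ∎

Next we compute the first and second derivatives of $F$ along the circle through $a$ and the $i$-th axis. Fix $a\in\mathbb R^n$ and $i\in[n]$, and set

$$
u\doteq\|a\|^2-a_i^2,\qquad v\doteq a_ia-\|a\|^2e_i,\qquad S\doteq a^*Da,\qquad T\doteq S-\Omega_i\|a\|^2,
$$

$$
\Gamma\doteq\mathbb E[\varphi'(S)T],\qquad K\doteq-\mathbb E[\varphi''(S)T^2].
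$$

**Lemma V.2.** *With this notation,*

$$
\langle\nabla F(a),v\rangle=2a_i\Gamma,\qquad v^*\nabla^2F(a)v-u\langle\nabla F(a),a\rangle=2(a_i^2-u)\Gamma-4a_i^2K,
\tag{V.1}
$$

$$
\Gamma\ge\theta(1-\theta)\,u\,\big(\varphi'(u)-\varphi'(a_i^2)\big).
\tag{V.2}
$$

*If $|a_i|\ge\mu/8$ and $\|a\|\le2$, then $K\ge c\theta u^2$.*

*Proof.* By (I.3), $F(a)=\mathbb E\,\varphi(a^*Da)$, a finite sum. Hence

$$
\nabla F(a)=2\,\mathbb E[\varphi'(S)Da],\qquad\nabla^2F(a)=\mathbb E\big[2\varphi'(S)D+4\varphi''(S)Daa^*D\big].
$$

Expanding $v$ gives $v^*Da=a_iT$ and $v^*Dv-uS=(a_i^2-u)T$. This proves (V.1).

For (V.2), condition on $\Omega_i$.

- Given $\Omega_i=0$, we have $T=S\in[0,u]$, with mean $\theta u$. Here $\varphi'(S)\ge\varphi'(u)$.
- Given $\Omega_i=1$, we have $T\le0$, with mean $-(1-\theta)u$, and $a_i^2\le S\le\|a\|^2$. Here $\varphi'(S)\le\varphi'(a_i^2)$.

Weighting the cases by $1-\theta$ and $\theta$ gives (V.2).

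To bound $K$, discard the first case, whose contribution is nonnegative. In the second case $-\varphi''(S)\ge c$ by Lemma V.1. Jensen's inequality gives $K\ge c\theta(1-\theta)^2u^2$, and $1-\theta\ge1/2$. ∎

*Proof of Theorem II.2.* Each partial derivative of $F$ is at most $\theta\,\mathbb E|Z|\le\theta$ in magnitude, and $\mathbb E\,xx^*=\theta I$. Hence

$$
\|\nabla F\|\le\theta\sqrt n,\qquad\|\nabla^2F\|\le\theta/\mu.
\tag{V.3}
$$

By (II.3), $|\|a\|^2-1|\le\delta$. For tangent $d$ with $\|d\|\le2$, put $w\doteq B^*d$. The chain rule and (II.1) give

$$
\begin{aligned}
\langle g(q),d\rangle&=\langle\nabla F(a),w\rangle+O(\eta\mu),\\
\langle H(q)d,d\rangle&=w^*\nabla^2F(a)w-\|d\|^2\langle\nabla F(a),a\rangle+O(\eta).
\end{aligned}
\tag{V.4}
$$

*Part 1.* Choose $i$ to maximize $|a_i|$, so that $a_i^2\ge1/(2n)$. The vector $B^{-1}q$ is supported on $J$, and $\|a-B^{-1}q\|\le2\delta<|a_i|$. Therefore $i\in J$.

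Since $\langle b_i,q\rangle=a_i$, the vector

$$
d\doteq a_iq-b_i
$$

is tangent to $\mathbb S_J$ at $q$. By (II.3),

$$
w=a_ia-B^*Be_i=v+O(\delta),\qquad\|d\|^2=\|b_i\|^2-a_i^2=u+O(\delta).
$$

Replace $w$ by $v$ and $\|d\|^2$ by $u$ in (V.4). By (V.3) and $\theta\delta=2\eta\mu$, this costs $O(\eta\mu\sqrt n)$ in the first line and $O(\eta)$ in the second. Then (V.1) yields

$$
\begin{aligned}
\langle g(q),d\rangle&=2a_i\Gamma+O(\eta\mu\sqrt n),\\
\langle H(q)d,d\rangle&=2(a_i^2-u)\Gamma-4a_i^2K+O(\eta).
\end{aligned}
$$

The hypothesis on $g(q)$ gives $|\Gamma|\le C\eta\mu n$, which is $O(\eta)$ because $\mu n\le1$. The hypothesis on $H(q)$ then gives $a_i^2K\le C\eta$. Since $\eta n=\rho\theta$, we conclude that

$$
|\Gamma|\le C\rho\,\theta\mu,\qquad K\le C\rho\,\theta.
\tag{V.5}
$$

By Lemma V.2, $K\ge c\theta u^2$. For small $\rho$, this forces $u\le1/4$, and hence $a_i^2\ge1/2\ge2u$. If $\sqrt u\ge\mu/8$, then (V.2) and Lemma V.1 would give

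$$
\Gamma\ge\frac{\theta u}2\int_u^{2u}\big(-\varphi''(s)\big)\,ds\ge c\theta\sqrt u\ge c\theta\mu/8.
$$

This contradicts (V.5) for small $\rho$. So $\sqrt u<\mu/8$. With $\sigma=\operatorname{sign}(a_i)$,

$$
\|a-\sigma e_i\|\le\sqrt u+|1-a_i^2|\le\sqrt u+u+\delta\le\mu/7.
$$

*Part 2.* Let $d$ be any unit tangent vector, and let $w=B^*d$. Then $\|w\|^2\ge1-\delta$ and $|\langle w,a\rangle|=|d^*(BB^*-I)q|\le\delta$. It follows that $|w_i|\le\delta+\mu/2$, so $\|\bar w\|^2\ge3/4$. Also $\|\bar a\|\le\mu/4$.

Given $D$, both $\langle\bar a,x\rangle$ and $\langle\bar w,x\rangle$ are centered Gaussian. By Cauchy–Schwarz,

$$
\mathbb E\big[\langle\bar a,x\rangle^2\langle\bar w,x\rangle^2\big]\le3\,\mathbb E\big[\|D\bar a\|^2\|D\bar w\|^2\big]\le3\theta\|\bar a\|^2\|\bar w\|^2.
$$

In $w^*\nabla^2F(a)w=\mathbb E[h''(\langle a,x\rangle)\langle w,x\rangle^2]$, keep only the event $\Omega_i=0$ and use $h''(z)\ge(1-z^2/\mu^2)/\mu$. This gives

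$$
w^*\nabla^2F(a)w\ge\frac{(1-\theta)\theta}\mu\,\|\bar w\|^2\Big(1-\frac3{16}\Big)\ge\frac{3\theta}{10\mu}.
$$

The other terms in the second line of (V.4) are $O(\theta\sqrt n+\eta)=O(\rho\theta/\mu)$. For small $\rho$, we obtain $\langle H(q)d,d\rangle\ge\theta/(4\mu)$. ∎

### C. Proof of Lemma II.3

The columns of $\widehat Y$ have norm at most $2R$. So for $j=1,2,3$, the $j$-th Euclidean derivative of $f$ has norm at most $(2R)^j\mu^{1-j}$. In particular, $\|H(q)\|=O(R^2/\mu)$.

For unit tangent $d$, let $\gamma(t)=q\cos t+d\sin t$. All derivatives of $\gamma$ are unit vectors. By the chain and product rules, $(f\circ\gamma)'''$ and $(g\circ\gamma)''$ are $O(R^3/\mu^2)$, where $g$ is viewed as a map into $\mathbb R^n$. At $t=0$, with $g=g(q)$ and $H=H(q)$,

$$
(f\circ\gamma)'=\langle g,d\rangle,\qquad(f\circ\gamma)''=\langle Hd,d\rangle,\qquad(g\circ\gamma)'=Hd-\langle g,d\rangle q.
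$$

Taylor's theorem gives the claim for $f$, together with

$$
g(\exp_q\xi)=g+H\xi-\langle g,\xi\rangle q+O(R^3\|\xi\|^2/\mu^2).
$$

For a Newton step, $g+H\xi=0$ and $|\langle g,\xi\rangle|\le\|H\|\|\xi\|^2$. This gives the last claim. ∎

## VI. Proof of the Rounding Lemma in Section III

*Proof of Lemma III.2.* Negating $\widehat q$ negates the solutions, so assume $\sigma=1$. Put $z\doteq B^{-1}\widehat q$. By (II.3), $\|z-e_i\|\le1/5+2\delta\le1/4$. In the variable $a=B^*q$, the LP minimizes $\|a^*X_0\|_1$ subject to $\langle z,a\rangle=1$.

Since $z_i>0$, the point $a_\star\doteq e_i/z_i$ is feasible. Every other feasible point has the form $a_\star+tv$, with $t>0$ and $v$ a unit vector orthogonal to $z$. For such $v$,

$$
|v_i|=|\langle v,e_i-z\rangle|\le1/4,\qquad\|\bar v\|\ge\sqrt{15}/4.
$$

By convexity of the absolute value and (II.2),

$$
\|(a_\star+tv)^*X_0\|_1-\|a_\star^*X_0\|_1\ge t\sum_k\psi_i(v,x_k)\ge tp\,\big(\mathbb E\,\psi_i(v,x)-\eta\mu\big).
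$$

Jensen's inequality gives $\mathbb E\|D\bar v\|\ge\theta\|\bar v\|$. Therefore

$$
\mathbb E\,\psi_i(v,x)=\sqrt{\frac2\pi}\Big(\theta v_i+(1-\theta)\,\mathbb E\|D\bar v\|\Big)\ge\sqrt{\frac2\pi}\,\theta\Big(\frac{\sqrt{15}}8-\frac14\Big)>\frac\theta6>\eta\mu.
$$

So $a_\star$ is the unique minimizer, and the solution of (III.1) is $(B^*)^{-1}e_i/z_i$. ∎

## Appendix: Standard Tools Used in the Proofs

**Lemma A.1 (Bernstein's inequality; [16, Section 2.8]).** *If $\zeta_1,\dots,\zeta_p$ are i.i.d. with $\mathbb E\,e^{|\zeta_1|/4}\le2$, then for $0<t\le1$,*

$$
\mathbb P\Big[\Big|\frac1p\sum_k\zeta_k-\mathbb E\zeta_1\Big|\ge t\Big]\le2e^{-cpt^2}.
$$

**Lemma A.2 (Volume bound for nets; [16, Section 4.2]).** *Every subset of a Euclidean ball of radius $r$ in $\mathbb R^m$ contains an $\varepsilon$-net of itself with at most $(1+2r/\varepsilon)^m$ points.*
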